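\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\op}[1]{\lVert #1\rVert}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sI}{\mathsf{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
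\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{The total correlation of macroscopic blocks\\ in locally independent spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spin glass is locally independent if any fixed number of its spins decouple as the system size $N$ grows. We ask how much dependence remains in a block of $tN$ spins. For Sherrington-Kirkpatrick and Gardner Hamiltonians with Gaussian disorder, bounded spins and a bounded smooth potential, we show that the asymptotic independence of two spins determines the answer. The relative entropy between the law of the block and the product of its marginals, divided by $N$, is then given by a one-dimensional variational formula in terms of the limiting overlap and self-overlap. The hypothesis is needed only at the given parameters and along a subsequence, with no rate. It holds, for example, for the classical Sherrington-Kirkpatrick model with positive field in the whole closed de Almeida-Thouless region, and for the Ising Perceptron at small density. The same hypothesis forces the replica-symmetric free energy and a global stability condition. The main step couples the disorder, given $n$ replicas, to a planted model with $n$ signals, with an error that does not grow with $n$.
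\end{abstract}

\tableofcontents

\section{Introduction}

In the replica-symmetric (RS) phase of a mean-field spin glass, a fixed number of spins become independent under the Gibbs measure as the system grows. Wee and Tatikonda \cite{WT} call this \emph{local independence}. They derive it from thin-shell and overlap concentration for the Sherrington-Kirkpatrick (SK) and Gardner models, and they propose it as one of the properties that characterize the phase.

The whole Gibbs measure is nevertheless far from a product, so dependence must build up as the block grows. A natural measure of this dependence is the \emph{total correlation}
\[
 \TC_N(k)=\KL\Big(G_N^{(k)}\,\Big\|\,\bigotimes_{j\le k}G_{N,j}\Big).
\]
Here $G_N^{(k)}$ is the quenched law of the first $k$ spins, $G_{N,j}$ is the law of spin $j$, and $\KL$ is relative entropy. Equivalently, $\TC_N(k)$ is the smallest relative entropy of $G_N^{(k)}$ with respect to a product measure. We ask: \emph{what is the total correlation of a locally independent spin glass on a block of $tN$ spins?}

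This paper answers the question exactly for the SK and Gardner models with bounded spins. Although the hypothesis concerns only two spins, it determines $\TC_N(tN)$ to leading order for every $t\in[0,1]$.

\subsection{Main results}

Let $\mu$ be a probability measure on $[-1,1]$ that is not a point mass. An external field is absorbed into $\mu$. Fix $\beta,\alpha\ge0$ and $u\in C^3(\RR)$ with $|u^{(j)}|\le D$ for $0\le j\le 3$. Put $M=\lfloor\alpha N\rfloor$. Let $W\in\RR^{N\times N}$ and $A\in\RR^{M\times N}$ have independent standard Gaussian entries, and set
\begin{equation}\label{eq:H}
 -H_N(x)=\frac{\beta}{\sqrt{2N}}\sum_{i\ne j}W_{ij}x_ix_j+\sum_{a\le M}u(S_a(x)),\qquad S(x)=\frac{Ax}{\sqrt N}.
\end{equation}
The Gibbs measure is $G_N=Z_N^{-1}e^{-H_N}\mu^{\otimes N}$, and its averages are written $\av{\cdot}$. The case $\alpha=0$ contains the classical and $[-1,1]$-SK models. The case $\beta=0$ contains the Ising Perceptron. Our hypothesis is that
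\begin{equation}\label{eq:LI}\tag{LI}
 \E\,\big\|G_N^{(2)}-G_{N,1}\otimes G_{N,2}\big\|_{\mathrm{TV}}\longrightarrow0
\end{equation}
along some sequence $N\to\infty$. This is the case $k=2$ of local independence as defined in \cite{WT}. The results are as follows.

\begin{itemize}
\item Under \eqref{eq:LI}, Theorem \ref{thm:main} identifies the limit of $\TC_N(\lfloor tN\rfloor)/N$ as an explicit maximum over one real variable. The formula involves the limits of the mean overlap and self-overlap, which are allowed to be random. No smallness of $\beta$ or $\alpha$ is assumed, and $u$ need not be concave or even.

\item For the classical SK model with field $h>0$, the formula holds unconditionally in the whole closed de Almeida-Thouless (AT) region (Corollary \ref{cor:SK}). It reads
\[
 \frac{\TC_N(\lfloor tN\rfloor)}N\longrightarrow\max_{0\le p\le1-q}\Big\{\frac{\beta^2}{4}\,p\,\big(2(1-q)-p\big)-(1-t)\,\sI(\beta^2p)\Big\}.
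\]
Here $q$ is the RS overlap, and $\sI(s)$ is the information about one spin, given its cavity field, carried by a Gaussian channel of strength $s$. The general formula is also unconditional for the $[-1,1]$-SK model at small $\beta$ and for the Ising Perceptron at small $\alpha$.

\item Theorem \ref{thm:main} also shows that \eqref{eq:LI} forces the RS formula for the free energy, together with a global stability condition that implies the AT inequality. As an application, for each nonconstant $u$ and all large $\alpha$, local independence fails for the Ising Perceptron along every subsequence (Corollary \ref{cor:fail}).

\item The main tool is Theorem \ref{thm:plant}. Under \eqref{eq:LI}, it couples the disorder and $n$ replicas to a planted model with $n$ signals. The two sets of disorder matrices are at Hilbert-Schmidt distance of order $\sqrt N$, with a constant independent of $n$. This replaces quiet planting when the quenched and annealed free energies differ.
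\end{itemize}

\subsection{Outline of the proof of Theorem \ref{thm:main}}

Take the classical SK model and draw replicas $x^1,\dots,x^n$. Given the replicas, the log-density of $W$ relative to Gaussian measure has gradient, off the diagonal,
\[
 \frac{\beta}{\sqrt{2N}}\Big(\sum_{l\le n}x^l(x^l)^\top-n\av{xx^\top}\Big).
\]
The first term is a fixed shift by $n$ spikes. The second is a complicated function of $W$, but \eqref{eq:LI} lets us replace it by $n\av x\av x^\top$. The average $\hat x$ of the replicas is within distance of order $\sqrt{N/n}$ of $\av x$. Projecting orthogonally to $\hat x$ on both sides therefore cancels the factor $n$. The Gaussian transport and logarithmic Sobolev inequalities then give
\[
 W=\text{Gaussian matrix}+n\text{ centered spikes}+\text{error},\qquad \HS{\text{error}}\lesssim\sqrt N .
\]
On configurations whose centered versions are nearly orthogonal, this error changes the sum of $n$ energies by order $\sqrt n\,N$, apart from a constant. The entropies that we want are of order $nN$, so we may compute them in the planted model.

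It remains to pass from $n$ signals to one. The independence of the signals gives one inequality, and the independence of the replicas under $G_N$ gives the other. The resulting inference problem has a single signal, of which $tN$ coordinates are revealed, and it can be solved by standard methods.

\subsection{Related work}

\paragraph{Local independence and growing blocks.}
For a fixed number of spins, see Talagrand \cite[Theorem 1.4.15]{Tal}, Wee and Tatikonda \cite{WT}, and the recent papers \cite{MRS,SS}. Arnese and Lacker \cite{AL} treat growing blocks of general measures. For strongly log-concave measures with bounded Hessian, they bound the average total correlation of $k$ coordinates by a multiple of $k^2/N$. Entropies of macroscopic blocks of the zero-field SK model were studied by the replica method in \cite{AIP}. We know of no earlier rigorous formula for these entropies in the SK model with a field, or in a perceptron with nonzero overlap.

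\paragraph{Planting and many replicas.}
Quiet planting \cite{AC,KZ} reduces such questions to inference problems when the quenched and annealed free energies agree. In particular, for $h=0$ and $\beta<1$ our SK formula is what one obtains from planting and the rank-one formula of \cite{LM}. At nonzero overlap, earlier work conditions on TAP iterates or plants a TAP solution \cite{Bol,DS,Hua}. We condition on replicas instead, so no convergence or stability of an iteration is assumed.

The gain of a factor $\sqrt n$ from many nearly orthogonal replicas is an idea of Subag \cite{Sub}; see also \cite{CPS}. Bounding a transport distance by the fluctuations of a gradient is in the spirit of Eldan \cite{Eld}. Our rank-one planted formula is a variant of those in \cite{LM,BKMMZ}. Its proof follows Mourrat's Hamilton-Jacobi method \cite{Mou} and the overlap concentration argument of Barbier and Macris \cite{BM}.

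\paragraph{Consequences of replica symmetry.}
It is classical that overlap concentration yields the RS formula if it holds along a path of parameters, or for all system sizes through the scheme of \cite{ASS}. Our argument works at one size at a time. The converse theorem in \cite{WT} deduces overlap concentration from an approximation by product measures that are independent of the disorder, whereas the factors in \eqref{eq:LI} may depend on the disorder.

For the classical SK model, the free energy and stability statements of Theorem \ref{thm:main} also follow from known results: the RS region is identified in \cite{Ton,Lop}, and the overlap law in \cite{ArL}. For the Ising Perceptron, a variational formula for the free energy at every density is given in \cite{OAI}. The proof of Theorem \ref{thm:main} uses no formula of Parisi type.

\subsection{Organization and notation}

\paragraph{Organization.}
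Section \ref{sec:main} states the general theorem. Section \ref{sec:plant} constructs the coupling, and Section \ref{sec:proof} deduces the theorem from it. Sections \ref{sec:SK} and \ref{sec:perc} treat particular models. The appendices contain the cavity computation and the rank-one planted formula.

\paragraph{Notation.}
Replicas $x^1,x^2,\dots$ are independent samples from $G_N$, and $R_{l,l'}=x^l\cdot x^{l'}/N$. Probabilities include the disorder, the replicas and all auxiliary variables. We write $|\cdot|$, $\op\cdot$ and $\HS\cdot$ for the Euclidean, operator and Hilbert-Schmidt norms. The vector $\one\in\RR^n$ has all entries $1$, and $\gamma$ is the standard Gaussian law. Constants $K$ depend only on $\beta,\alpha,D,\mu$. If $\alpha=0$, all objects indexed by $a\le M$ are absent.

The symbol $o(\cdot)$ refers to convergence in probability as $N\to\infty$ along the given sequence, with $n$ fixed. Bounds that are uniform in $n$ are written with $\cO$: we say that $V_{N,n}=\cO(c_{N,n})$ if
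\[
 \lim_{L\to\infty}\ \sup_{n\ge2}\ \limsup_{N\to\infty}\ \Pb\big(|V_{N,n}|>Lc_{N,n}\big)=0 .
\]
For example, $\op W+\op A=\cO(\sqrt N)$.

\section{Total correlation---general theorem}\label{sec:main}

Let $\theta=(q,\rho)$ with $0\le q\le\rho\le1$, and put $v=\rho-q$. Let $z,\xi\sim\gamma$ and $\omega\sim\mathcal N(0,q)$ be independent. In formulas that depend on $\theta$, the symbol $\E$ averages over these scalar variables only. Define
\[
 \varphi(y)=\log\E e^{u(y+\sqrt v\xi)},\qquad r=\beta^2q+\alpha\E\varphi'(\omega)^2,\qquad d=\beta^2v+\alpha\E\varphi''(\omega).
\]
The RS laws of one spin and of one variable $S_a$ are the probability measures
\[
 \pi_z(\ud x)\propto e^{\sqrt r zx+dx^2/2}\mu(\ud x),\qquad f_\omega(\ud s)=e^{u(s)-\varphi(\omega)}\,\mathcal N(\omega,v)(\ud s).
\]
We write $m_z=\pi_z[x]$ and $\kappa=\E\,\KL(\pi_z\|\mu)$.

\begin{definition}
The pair $\theta$ is an \emph{RS solution} if $q=\E m_z^2$ and $\rho=\E\pi_z[x^2]$. Its free energy is
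\[
 \RS(\theta)=\E\log\int e^{\sqrt rzx+dx^2/2}\mu(\ud x)+\alpha\E\varphi(\omega)+\frac{\beta^2}4(\rho^2-q^2)-\frac{rv+d\rho}2 .
\]
\end{definition}

Since $r,|d|\le K$ and $\mu$ is not a point mass, every RS solution has $v=\E\Var(\pi_z)\ge1/K$. Fix such a solution. The mean of $f_\omega$ is $b_\omega=\omega+v\varphi'(\omega)$, and its variance is $v+v^2\varphi''(\omega)$. If $s\sim f_\omega$, then $\eta=(s-b_\omega)/\sqrt v$ is centered, and its density with respect to $\gamma$ is
\begin{equation}\label{eq:ell}
 \ell_\omega(y)=\exp\Big(u(b_\omega+\sqrt v\,y)-\sqrt v\,\varphi'(\omega)y-\frac v2\varphi'(\omega)^2-\varphi(\omega)\Big).
\end{equation}
Note that $\log\ell_\omega$ is $K$-Lipschitz and that $|\log\ell_\omega(0)|\le K$.

For $0\le p\le v$ and $s\ge0$, define
\begin{align*}
 \Gamma(p)&=\frac{\beta^2p^2}4+\alpha\,\E\,\KL\Big(\mathcal L\big(\sqrt{p/v}\,\eta+\sqrt{1-p/v}\,\xi\,\big|\,\omega\big)\,\Big\|\,\gamma\Big),\\
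 \sI(s)&=I\big(x;\sqrt s\,x+\xi\,\big|\,z\big),\qquad x\sim\pi_z,
\end{align*}
where $\mathcal L$ denotes the law and $I$ is mutual information. By Lemma \ref{lem:Gamma}, the function $\Gamma$ is convex, nondecreasing and $C^2$. Finally, set
\begin{equation}\label{eq:T}
 \Phi_t(p)=\Gamma(p)+(v-p)\Gamma'(p)-(1-t)\,\sI\big(2\Gamma'(p)\big),\qquad
 \cT_\theta(t)=\max_{0\le p\le v}\Phi_t(p).
\end{equation}
The order parameter of the finite system is $\theta_N=(q_N,\rho_N)=(\av{R_{1,2}},\av{R_{1,1}})$.

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:H}. Suppose that, along a sequence $N\to\infty$, \eqref{eq:LI} holds and $\theta_N$ converges in distribution to $\theta$. Then $\theta$ is almost surely an RS solution, and the following hold.
\begin{enumerate}
\item If $k/N\to t\in[0,1]$, then, in distribution,
\[
 \Big(\theta_N,\ \frac{\TC_N(k)}N,\ \frac{\log Z_N}N\Big)\longrightarrow\big(\theta,\ \cT_\theta(t),\ \RS(\theta)\big).
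\]
If $\theta$ is deterministic, the convergence holds in $L^1$.
\item Almost surely, $\Phi_0(p)\le0$ for all $p\in[0,v]$. In particular,
\begin{equation}\label{eq:AT}
 \big(\beta^2+\alpha\E\varphi''(\omega)^2\big)\ \E\big[\Var(\pi_z)^2\big]\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
We comment on the statement.
\begin{itemize}
\item The convergence of $\theta_N$ can always be arranged by passing to a subsequence.
\item By convexity of $\Gamma$, the total correlation per spin of the whole system is
\[
 \cT_\theta(1)=\Gamma(v)=\frac{\beta^2v^2}{4}+\alpha\E\,\KL\big(f_\omega\,\|\,\mathcal N(b_\omega,v)\big).
\]
For $\alpha=0$ this is the Onsager term of the TAP free energy.
\item The function $\cT_\theta$ is convex, and part 2 says that $\cT_\theta(0)=0$. Taking $p=tv$ and using $\sI(s)\le sv/2$, we get $\Gamma(tv)\le\cT_\theta(t)\le t\,\Gamma(v)$.
\item We do not claim that the condition in part 2 is sufficient for \eqref{eq:LI}. Unbounded spins, as in the Shcherbina-Tirozzi model, and hard constraints are not covered.
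\end{itemize}
\end{remark}

The starting point is a cavity computation, proved in Appendix \ref{app:cavity} along the lines of \cite{Tal,WT}. We need it with a random order parameter and without a smallness condition.

\begin{proposition}\label{prop:cavity}
Along any sequence, \eqref{eq:LI} is equivalent to
\begin{equation}\label{eq:conc}
 R_{1,2}-q_N=o(1),\qquad R_{1,1}-\rho_N=o(1).
\end{equation}
Suppose that these hold. Let $\phi(s^1,\dots,s^n)=\prod_l\phi_l(s^l)$, where the $\phi_l$ are continuous and of polynomial growth. Then, with the right-hand sides evaluated at $\theta_N$,
\begin{align}
 \frac1N\sum_{a\le M}\phi\big(S_a(x^1),\dots,S_a(x^n)\big)&=\alpha\E f_\omega^{\otimes n}[\phi]+o(1),\label{eq:rowsS}\\
 \frac1N\sum_{i\le N}\phi(x_i^1,\dots,x_i^n)&=\E\pi_z^{\otimes n}[\phi]+o(1),\label{eq:rowsX}\\
 \frac1N\sum_{j\le k}\KL(G_{N,j}\|\mu)&=\frac kN\,\kappa+o(1)\qquad\text{for any }k=k_N\le N.\label{eq:onesite}
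\end{align}
\end{proposition}

From now until the end of Section \ref{sec:proof}, we assume the hypotheses of Theorem \ref{thm:main}. Applying \eqref{eq:rowsX} to $s^1s^2$ and $(s^1)^2$ shows that $\theta$ is almost surely an RS solution.

By \eqref{eq:conc}, the pair $(R_{1,2},R_{1,1})$ also converges to $\theta$ in distribution. For each $N$ we may therefore realize $\theta$ as a function of this pair and of an independent uniform variable, in such a way that $\theta-\theta_N=o(1)$. The law of $\theta$ does not depend on $N$. By continuity, \eqref{eq:rowsS}--\eqref{eq:onesite} hold with $\theta$ in place of $\theta_N$. Writing $\dot x=x-\av x$, we also obtain from \eqref{eq:conc} that
\begin{equation}\label{eq:dot}
 \dot x^1\cdot\dot x^2=o(N),\qquad |\dot x^1|^2=vN+o(N).
\end{equation}

\section{Local independence implies approximate planting}\label{sec:plant}

\subsection{The planted model}

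Fix an RS solution $\theta$ and an integer $n\ge1$. Let $(z_i)_{i\le N}$ and $(\omega_a)_{a\le M}$ be independent copies of $z$ and $\omega$. We call them the \emph{types}. Put $m=(m_{z_i})_{i\le N}$ and $b=(b_{\omega_a})_{a\le M}$.

For a matrix $Y\in[-1,1]^{N\times n}$ with columns $y^l$, write $\bar y^l=y^l-m$ and $\bar Y=Y-m\one^\top$. Let $U(Y)$ be a measurable choice of an $N\times n$ matrix with orthonormal columns such that $\bar Y=U(Y)(\bar Y^\top\bar Y)^{1/2}$.

\begin{definition}\label{def:planted}
Given the types, draw independently the entries $X^*_{il}\sim\pi_{z_i}$ and $\eta_{al}\sim\ell_{\omega_a}\gamma$ for $l\le n$, and standard Gaussian matrices $W^0,A^0$. With $U^*=U(X^*)$, the \emph{planted model of rank $n$} is
\[
 W^*=W^0+\frac\beta{\sqrt{2N}}\bar X^*\bar X^{*\top},\qquad A^*=A^0+(\eta-A^0U^*)U^{*\top}.
\]
\end{definition}

Given the types and $X^*=Y$, the pair $(W^*,A^*)$ has density $e^{\Lambda(Y)}$ with respect to standard Gaussian measure, where
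\begin{equation}\label{eq:Lambda}
 \Lambda(Y)=\frac\beta{\sqrt{2N}}\Tr(\bar Y^\top W^*\bar Y)-\frac{\beta^2}{4N}\HS{\bar Y^\top\bar Y}^2+\sum_{a,l}\log\ell_{\omega_a}\big((A^*U(Y))_{al}\big).
\end{equation}
Let $\mathcal C$ consist of the types and the first $k$ rows of $X^*$, and let $\Pi$ be the law of $X^*$ given $\mathcal C$. The posterior of $X^*$ given $(\mathcal C,W^*,A^*)$ is proportional to $e^\Lambda\Pi$. For a set $\cB$ of matrices, define
\[
 J_n(\cB)=-\frac1N\log\int_\cB e^{\Lambda(Y)-\Lambda(X^*)}\,\Pi(\ud Y),
\]
and write $J_n$ when the integral is unrestricted. Then
\begin{equation}\label{eq:MI}
 N\,\E J_n=I(X^*;W^*,A^*\mid\mathcal C),\qquad \E e^{-NJ_n}=1.
\end{equation}
The following is proved in Appendix \ref{app:rankone}.

\begin{proposition}\label{prop:rankone}
For each RS solution $\theta$, if $k/N\to t$, then $J_1\to\Gamma(v)-\cT_\theta(t)$ in $L^1$.
\end{proposition}

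The entries of $\bar X^*$ and $\eta$ are centered given the types. Hence the law of large numbers gives
\begin{equation}\label{eq:basic}
 \frac{\bar X^{*\top}\bar X^*}N=vI+o(1),\qquad U^*=\frac{\bar X^*}{\sqrt{vN}}+o(1),\qquad \op\eta+\op{W^*}+\op{A^*}=\cO(\sqrt N).
\end{equation}
We will use the planted model conditionally on the random $\theta$ of Section \ref{sec:main}. Its law is fixed and $v\ge1/K$, so these estimates remain valid after averaging over $\theta$.

\subsection{The coupling}

Let $X$ be the $N\times n$ matrix of the replicas $x^1,\dots,x^n$. Put $S=AX/\sqrt N$ and $\hat x=X\one/n$.

\begin{theorem}\label{thm:plant}
Assume the hypotheses of Theorem \ref{thm:main}. For every $n\ge2$, one can couple $(W,A,X,\theta)$ with variables that, given $\theta$, have the law in Definition \ref{def:planted}, so that
\begin{gather}
 \HS{X-X^*}+\HS{S-b\one^\top-\sqrt v\,\eta}=o(\sqrt N),\label{eq:match}\\
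 \HS{W-W^*}+\HS{A-A^*}=\cO(\sqrt N).\label{eq:close}
\end{gather}
\end{theorem}

We use two tools. The first combines the inequalities of Gross \cite{Gro} and Talagrand \cite{T2}. Suppose that $V$ has density $e^\chi$ with respect to standard Gaussian measure on a Euclidean space, where $\chi$ is $C^1$ with bounded gradient. Then, for any fixed vector $V_0$, one can couple $V$ with a standard Gaussian vector $V'$ so that
\begin{equation}\label{eq:T2}
 \E|V-V_0-V'|^2\le\E|\nabla\chi(V)-V_0|^2.
\end{equation}
The second tool is elementary.

\begin{lemma}\label{lem:match}
Let $(a_i)_{i\le L}$ be exchangeable, and let $(a_i^*)_{i\le L}$ be an independent i.i.d.\ sequence. Choose $\sigma$ uniformly among the permutations minimizing a cost $\sum_ic(a_i,a^*_{\sigma(i)})$. Then $(a^*_{\sigma(i)})$ has the same law as $(a_i^*)$. The same holds jointly for two such matchings, if the two original sequences are jointly invariant under separate permutations and the two i.i.d.\ sequences are independent.
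\end{lemma}

\begin{proof}
Permuting $(a_i)$ permutes the reordered sequence in the same way, so the reordered sequence is exchangeable. Its empirical measure is that of $(a_i^*)$, and the law of an exchangeable sequence is determined by the law of its empirical measure. The argument for two sequences is identical.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plant}]
\emph{Step 1: the signals.} By \eqref{eq:rowsS} and \eqref{eq:rowsX}, the empirical laws of the rows of $X$ and $S$ are within $o(1)$ of $\E\pi_z^{\otimes n}$ and $\E f_\omega^{\otimes n}$ in quadratic Wasserstein distance. Given $\theta$, draw independent samples $(z_i,X^*_{i\cdot})_i$ and $(\omega_a,\eta_{a\cdot})_a$. The rows of $X^*$ and of $b\one^\top+\sqrt v\eta$ have the same limiting empirical laws. Reordering the two samples to minimize squared distance therefore gives \eqref{eq:match}.

Given $\theta$, the law of $(X,S)$ is invariant under separate permutations of the rows of $X$ and of $S$. By Lemma \ref{lem:match}, the reordered samples have the required law. From \eqref{eq:basic} and \eqref{eq:match} we also record that
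\begin{equation}\label{eq:hat}
 |\hat x-m|^2=\frac{vN}n+o(N),\qquad |S\one/n-b|=\cO(\sqrt{N/n}).
\end{equation}

\emph{Step 2: the noise.} Let $w(x)=(u'(S_a(x)))_{a\le M}$ and $\hat w=n^{-1}\sum_lw(x^l)$. Let $P$, $P_X$ and $P_w$ be the orthogonal projections onto the complements of $\hat x$, of the columns of $X$, and of $\hat w$. They are functions of $(X,S)$. Put
\[
 V=(PWP,\ P_wAP_X),\qquad \mathcal G=\sigma\big(X,\ S,\ W-PWP,\ (I-P_w)AP_X\big).
\]
The vector $V$ lies in a subspace $\mathcal V$ determined by $(X,S)$, and $(W,A)$ is determined by $V$ and $\mathcal G$.

The triple $(X,W,A)$ has density $Z_N^{-n}\exp(-\sum_lH_N(x^l))$ with respect to the product of $\mu^{\otimes Nn}$ and Gaussian measure. Under this reference measure, $V$ is standard Gaussian on $\mathcal V$ given $\mathcal G$. Under the true law it therefore has a conditional density $e^\chi$, with
\[
 \nabla\chi=\Big(\frac\beta{\sqrt{2N}}P\big(XX^\top-n\av{xx^\top}-\Delta\big)P,\ \ -\frac n{\sqrt N}P_w\av{wx^\top}P_X\Big).
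\]
Here $\Delta$ is the diagonal part of $XX^\top-n\av{xx^\top}$, so its entries are at most $n$ in absolute value. The terms $u(S_a(x^l))$ do not contribute, because $S$ is fixed by $\mathcal G$.

Take $V_0=(\beta PXX^\top P/\sqrt{2N},\,0)$. Since $P\hat x=P_X\hat x=0$ and $P_w\hat w=0$,
\[
 |\nabla\chi-V_0|\le\frac{Kn}{\sqrt N}\Big(|\av x-\hat x|^2+|\av w-\hat w|\,|\av x-\hat x|+\HS{\av{\dot x\dot x^\top}}+\HS{\av{\dot w\dot x^\top}}+\sqrt N\Big),
\]
where $\dot w=w-\av w$. Given the disorder, $\hat x-\av x$ and $\hat w-\av w$ are averages of $n$ independent centered vectors of norm at most $K\sqrt N$. Their fourth moments are thus at most $K(N/n)^2$. Moreover,
\[
 \HS{\av{\dot w\dot x^\top}}^2=\av{(\dot w^1\cdot\dot w^2)(\dot x^1\cdot\dot x^2)}\le KN\av{|\dot x^1\cdot\dot x^2|},
\]
whose expectation is $o(N^2)$ by \eqref{eq:dot}. The same bound applies to $\av{\dot x\dot x^\top}$. Hence
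\[
 \E|\nabla\chi-V_0|^2\le KN+o(N),
\]
with $K$ independent of $n$.

Apply \eqref{eq:T2} conditionally on $\mathcal G$, and complete $V'$ by a fresh standard Gaussian vector on $\mathcal V^\perp$. This gives matrices $(W^0,A^0)$ that are standard Gaussian given $\mathcal G$. They are therefore independent of $(X,S)$ and of everything constructed in Step 1. They satisfy
\begin{equation}\label{eq:noise}
 \Big\|P\Big(W-W^0-\frac{\beta XX^\top}{\sqrt{2N}}\Big)P\Big\|_{\mathrm{HS}}+\HS{P_w(A-A^0)P_X}=\cO(\sqrt N).
\end{equation}
Define $W^*$ and $A^*$ from these variables as in Definition \ref{def:planted}.

\emph{Step 3: the bound for $W$.} Let $\tilde X=X-\hat x\one^\top$, so that $PX=P\tilde X$. By \eqref{eq:match} and \eqref{eq:hat}, $\HS{\tilde X-\bar X^*}=\cO(\sqrt N)$. Since $\op{\bar X^*}=\cO(\sqrt N)$, it follows that
\[
 \HS{\tilde X\tilde X^\top-\bar X^*\bar X^{*\top}}=\cO(N).
\]
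With \eqref{eq:noise}, this gives $\HS{P(W-W^*)P}=\cO(\sqrt N)$. The rest of $W-W^*$ has rank at most two and operator norm $\cO(\sqrt N)$.

\emph{Step 4: the bound for $A$.} Consider the orthogonal subspaces
\[
 \mathcal U_1=\{Xc:c\perp\one\},\qquad \mathcal U_2=\mathrm{span}(x^1,\dots,x^n,m)^\perp.
\]
Their sum has codimension at most two, and $\op{A-A^*}=\cO(\sqrt N)$. It therefore suffices to bound $A-A^*$ on each of them.

Uniformly over unit vectors $c\perp\one$, we have $Xc=\sqrt{vN}\,U^*c+o(\sqrt N)$. Since $A^*U^*=\eta$, both $A^*Xc$ and $AXc=\sqrt NSc$ equal $\sqrt{vN}\,\eta c+o(N)$. Thus $A-A^*$ has Hilbert-Schmidt norm $o(\sqrt N)$ on $\mathcal U_1$.

Let $P_2$ project onto $\mathcal U_2$. By \eqref{eq:basic} and \eqref{eq:match}, $P_2U^*=o(1)$, so $\HS{(A^*-A^0)P_2}=o(\sqrt N)$. Finally, $P_w(A-A^0)P_2$ is controlled by \eqref{eq:noise}, while $(I-P_w)(A-A^0)P_2$ has rank at most one and norm $\cO(\sqrt N)$. This proves \eqref{eq:close}.
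\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We work on the coupling of Theorem \ref{thm:plant}. Define
\[
 \imath_k(x)=-\frac1N\log\int e^{H_N(x)-H_N(x_1,\dots,x_k,y)}\,\mu^{\otimes(N-k)}(\ud y).
\]
Then $e^{N\imath_k}$ is the conditional Gibbs density of the last $N-k$ spins given the first $k$. The chain rule for relative entropy and \eqref{eq:onesite} give
\begin{equation}\label{eq:chain}
 \frac{\TC_N(k)}N=\av{\imath_0}-\av{\imath_k}-t\kappa+o(1).
\end{equation}
Since $|\imath_k|\le K(1+\op W/\sqrt N)$ and the replicas are independent given the disorder,
\begin{equation}\label{eq:LLN}
 \frac1n\sum_{l\le n}\imath_k(x^l)=\av{\imath_k}+\cO(n^{-1/2}).
\end{equation}

\subsection{Comparing the Hamiltonians}

For $Y\in[-1,1]^{N\times n}$, put
\[
 C(Y)=\frac{\bar Y^\top\bar Y}N-vI,\qquad Q(Y)=\frac{\bar Y^\top\bar X^*}N,
\]
and let $Q^\circ$ be the off-diagonal part of $Q$. Define
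\[
 \cB_1=\{\HS C\le9\},\qquad \cB_2=\cB_1\cap\{\HS{Q^\circ}\le9\},\qquad \cB_3=\cB_1\cap\{\HS Q\le9\}.
\]
On $\cB_1$ we have
\begin{equation}\label{eq:B1}
 \op{\bar Y}\le K\sqrt N,\qquad |\bar Y\one|\le K\sqrt{nN},\qquad \HS{\bar Y\bar Y^\top}\le K\sqrt n\,N,\qquad |\Tr C|\le K\sqrt n.
\end{equation}

Let $(W^{[l]},A^{[l]})$ be the planted model of rank one built from $W^0$, $A^0$ and the $l$th columns $x^{*l}$, $\eta^l$ of $X^*$, $\eta$. Let $\Lambda^{[l]}$ and $J^{[l]}$ be its versions of $\Lambda$ and $J_1$. Let $\Lambda^0$ be \eqref{eq:Lambda} with $(W^0,A^0)$ in place of $(W^*,A^*)$.

\begin{lemma}\label{lem:compare}
The following hold uniformly in $Y$.
\begin{enumerate}[(i)]
\item With $e(Y)=\HS C+\HS{Q^\circ}$,
\[
 \Big|\Lambda(Y)-\sum_l\Lambda^{[l]}(y^l)\Big|\le\cO(N)\big(\sqrt n\,e(Y)+e(Y)^2\big)+o(N).
\]
\item On $\cB_3$, $\Lambda(Y)=\Lambda^0(Y)+\cO(\sqrt n\,N)$.
\item On $\cB_1$, $\Lambda(Y)-\Lambda(X^*)=\sum_l\big(H_N(x^l)-H_N(y^l)\big)+\cO(\sqrt n\,N)$.
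\end{enumerate}
\end{lemma}

\begin{proof}
For a single configuration $y$, put
\[
 \lambda(y)=\frac\beta{\sqrt{2N}}\bar y^\top W^*\bar y-\frac{\beta^2v^2N}4+\sum_a\log\ell_{\omega_a}\Big(\frac{(A^*\bar y)_a}{\sqrt{vN}}\Big).
\]
Define $\lambda^{[l]}$ and $\lambda^0$ in the same way from the corresponding matrices. We have
\[
 \HS{vI+C}^2=nv^2+2v\Tr C+\HS C^2,\qquad
 \Big\|U(Y)-\frac{\bar Y}{\sqrt{vN}}\Big\|_{\mathrm{HS}}=\HS{I-(I+C/v)^{1/2}}\le\frac{\HS C}v.
\]
Since $\log\ell_\omega$ is $K$-Lipschitz, Cauchy-Schwarz over the $nM$ pairs $(a,l)$ gives
\begin{equation}\label{eq:E1}
 \Big|\Lambda(Y)-\sum_l\lambda(y^l)\Big|\le\cO(N)\big(\sqrt n\HS C+\HS C^2\big).
\end{equation}
The same bound holds for $\Lambda^0$ and $\lambda^0$. In rank one it reads $|\Lambda^{[l]}(y^l)-\lambda^{[l]}(y^l)|\le\cO(N)(|C_{ll}|+C_{ll}^2)$, uniformly in $l$.

Next we remove signals. The terms of $\lambda(y^l)-\lambda^{[l]}(y^l)$ that involve $W$ add up to $\frac12\beta^2N\sum_{l'\ne l}Q_{ll'}^2$. Also $\sum_{l'}Q_{ll'}^2=\cO(1)$, because $\op{\bar X^*}=\cO(\sqrt N)$. By \eqref{eq:basic},
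\[
 \frac{(A^*-A^{[l]})\bar y^l}{\sqrt{vN}}=\frac1v\sum_{l'\ne l}Q_{ll'}\,(\eta-A^0U^*)^{l'}+o(\sqrt N),
\]
where the superscript denotes a column, and $\op{\eta-A^0U^*}=\cO(\sqrt N)$. Hence
\[
 |\lambda(y^l)-\lambda^{[l]}(y^l)|\le\cO(N)\Big(\sum_{l'\ne l}Q_{ll'}^2\Big)^{1/2}+o(N).
\]
The same holds for $\lambda^0$ in place of $\lambda^{[l]}$ if the term $l'=l$ is included. Summing over $l$ and using Cauchy-Schwarz proves (i) and (ii).

For (iii), we claim that on $\cB_1$
\begin{equation}\label{eq:E3}
 -\sum_lH_N(y^l)=\sum_l\lambda(y^l)+c_0+\cO(\sqrt n\,N),
\end{equation}
where $c_0$ does not depend on $Y$. Restoring the diagonal of $W$ in \eqref{eq:H} costs $o(N)$. Then
\[
 \Tr(Y^\top WY)=n\,m^\top Wm+m^\top(W+W^\top)\bar Y\one+\Tr\big((W-W^*)\bar Y\bar Y^\top\big)+\Tr(\bar Y^\top W^*\bar Y).
\]
By \eqref{eq:close} and \eqref{eq:B1}, the two middle terms are $\cO(\sqrt n\,N^{3/2})$, as required.

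For the Gardner term, \eqref{eq:hat} gives
\[
 \Big|\frac{Am}{\sqrt N}-b\Big|\le\frac{\op A}{\sqrt N}|m-\hat x|+|S\one/n-b|=\cO(\sqrt{N/n}).
\]
With \eqref{eq:close} and \eqref{eq:B1}, this yields
\[
 \Big\|\frac{AY}{\sqrt N}-b\one^\top-\frac{A^*\bar Y}{\sqrt N}\Big\|_{\mathrm{HS}}=\cO(\sqrt N).
\]
We may thus replace $u(S_a(y^l))$ by $u(b_{\omega_a}+(A^*\bar y^l)_a/\sqrt N)$ at a total cost of $\cO(\sqrt n\,N)$. By \eqref{eq:ell}, the resulting sum differs from the last term of $\sum_l\lambda(y^l)$ by a constant plus
\[
 N^{-1/2}\sum_a\varphi'(\omega_a)(A^*\bar Y\one)_a=\cO(\sqrt n\,N).
\]
This proves \eqref{eq:E3}.

Finally, $X^*\in\cB_1$ with probability tending to one. Since $H_N$ is $\cO(\sqrt N)$-Lipschitz on the cube, \eqref{eq:match} gives $H_N(x^{*l})=H_N(x^l)+o(N)$. Now (iii) follows from \eqref{eq:E1} and \eqref{eq:E3}, applied at $Y$ and at $X^*$.
\end{proof}

\subsection{Comparing the entropies}

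\begin{lemma}\label{lem:null}
For $\cB=\cB_1$ and $\cB=\cB_2$, and also for $\cB=\cB_3$ when $k=0$,
\[
 \frac{J_n(\cB)}n=\av{\imath_k}-(1-t)\kappa+\cO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $\varpi(Y)$ be the log-density of $\Pi$ with respect to $\mu^{\otimes(N-k)n}$. If $Y$ agrees with $X^*$ in its first $k$ rows, then
\[
 \varpi(Y)-\varpi(X^*)=\sum_{i\le N}(\sqrt rz_i+d\,m_{z_i})\big((\bar Y-\bar X^*)\one\big)_i+\frac{dN}2\Tr\big(C(Y)-C(X^*)\big).
\]
By \eqref{eq:B1}, this is $\cO(\sqrt n\,N)$ on $\cB_1$. By the law of large numbers, $\varpi(X^*)=nN(1-t)\kappa+o(N)$.

Draw $y^1,\dots,y^n$ independently, with $y^l$ sampled from $G_N$ conditioned to agree with $x^l$ in its first $k$ coordinates. Let $Y'$ be the matrix of these samples with its first $k$ rows replaced by those of $X^*$. By \eqref{eq:match}, this replacement changes energies by $o(N)$ and changes $C$ and $Q$ by $o(1)$. Let $p(\cB)$ be the probability that $Y'\in\cB$, given all variables of the coupling. Lemma \ref{lem:compare}(iii) gives
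\[
 J_n(\cB)=\sum_l\imath_k(x^l)-n(1-t)\kappa-\frac1N\log p(\cB)+\cO(\sqrt n).
\]
In view of \eqref{eq:LLN}, it remains to show that $p(\cB)=1-o(1)$.

Given the disorder, the pairs $(x^l,y^l)$ are independent, and both members of a pair have law $G_N$. Let $\dot X$ and $\dot Y$ be the matrices of these samples centered by $\av x$. By \eqref{eq:dot}, both $\dot X^\top\dot X/N$ and $\dot Y^\top\dot Y/N$ equal $vI+o(1)$, and the off-diagonal entries of $\dot Y^\top\dot X/N$ are $o(1)$. When $k=0$, its diagonal entries are $o(1)$ as well.

Centering by $m$ instead adds $(\av x-m)\one^\top$ to each matrix. By \eqref{eq:dot} and \eqref{eq:hat}, both $\av x$ and $m$ are within $\sqrt{N/n}+o(\sqrt N)$ of $\hat x$. So the added matrix has Hilbert-Schmidt norm at most $(2+o(1))\sqrt N$. Since $\op{\dot X},\op{\dot Y}\le(1+o(1))\sqrt N$, each normalized Gram matrix changes by at most $2+2+4+o(1)$ in Hilbert-Schmidt norm. This is less than $9$ with probability tending to one.
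\end{proof}

The next lemma concerns only the planted model. Put $\jmath=\Gamma(v)-\cT_\theta(t)$, and note that $|\jmath|\le K$.

\begin{lemma}\label{lem:planted}
We have:
\begin{enumerate}[(a)]
\item $J_n(\cB_1)=J_n+o(1)$;
\item $J_n(\cB_2)\ge n\jmath-\cO(\sqrt n)$;
\item $\limsup_N\E[J_n-n\jmath]\le0$;
\item if $k=0$, then $J_n(\cB_3)\ge n\Gamma(v)-\cO(\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Jointly with the types, a posterior sample has the law of $X^*$. Hence $\cB_1$ has posterior mass $1-o(1)$.

(b) Apply Lemma \ref{lem:compare}(i) on $\cB_2$ and at $X^*$, and then drop the restriction to $\cB_2$. Since $\Pi$ is a product over columns, $J_n(\cB_2)\ge\sum_lJ^{[l]}-\cO(\sqrt n)$. Now use Proposition \ref{prop:rankone}.

(c) Fix $\theta$. The columns of $X^*$ are independent given $\mathcal C$. The chain rule therefore gives
\[
 I(X^*;W^*,A^*\mid\mathcal C)\le\sum_lI\big(x^{*l};W^*,A^*\,\big|\,\mathcal C,(x^{*l'})_{l'\ne l}\big)=N\sum_l\E\tilde J^{[l]},
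\]
where $\tilde J^{[l]}$ is defined like $J_n$, but with only column $l$ integrated and the other columns fixed at those of $X^*$.

Let $Y$ be $X^*$ with column $l$ replaced by a sample from the posterior that defines either $\tilde J^{[l]}$ or $J^{[l]}$. In both cases $Y$ has the law of $X^*$, jointly with the types. In the first case this is Bayes' rule. In the second, given the types, the sample has the prior law and is independent of the other columns. Every entry of $Q^\circ(Y)$ is zero or an entry of $C(Y)$ or $C(X^*)$, so $e(Y)=o(1)$.

For any fixed $\delta>0$, both integrals may thus be restricted to $\{e(Y)\le\delta\}$ at a cost of $o(1)$. Lemma \ref{lem:compare}(i), followed by $\delta\downarrow0$, gives $\tilde J^{[l]}=J^{[l]}+o(1)$. For fixed $n$, \eqref{eq:Lambda} shows that these variables are bounded in $L^2$, uniformly in $\theta$. So $\E\tilde J^{[l]}\to\jmath$ by Proposition \ref{prop:rankone}. Use \eqref{eq:MI} and average over $\theta$.

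(d) The matrices $W^0,A^0$ are independent of the types, so $\E\int e^{\Lambda^0}\ud\Pi=1$. By Markov's inequality and Lemma \ref{lem:compare}(ii), $\log\int_{\cB_3}e^\Lambda\ud\Pi\le\cO(\sqrt n\,N)$. Since $A^*U^*=\eta$, the law of large numbers gives $\Lambda(X^*)=nN\Gamma(v)+o(N)$.
\end{proof}

\subsection{Conclusion of the proof}

\paragraph{The conditional entropy.}
Let $T_N=\av{\imath_k}-(1-t)\kappa-\jmath$. Its law does not depend on $n$. Lemma \ref{lem:null} with $\cB_2$ and Lemma \ref{lem:planted}(b) give $T_N\ge-\cO(n^{-1/2})$. Letting $n\to\infty$, we see that the negative part of $T_N$ is $o(1)$.

For the positive part, put $T_{N,n}=J_n/n-\jmath$. Lemma \ref{lem:null} with $\cB_1$ and Lemma \ref{lem:planted}(a) give $T_{N,n}=T_N+\cO(n^{-1/2})$. By \eqref{eq:MI}, $\E(J_n)_-\le1/N$, and also $(T_{N,n})_-\le K+(J_n)_-$. Hence
\[
 \lim_{n\to\infty}\limsup_{N\to\infty}\E(T_{N,n})_-=0.
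\]
By Lemma \ref{lem:planted}(c), the same holds for $(T_{N,n})_+$. Therefore $T_N=o(1)$, that is,
\begin{equation}\label{eq:cond}
 \av{\imath_k}=(1-t)\kappa+\Gamma(v)-\cT_\theta(t)+o(1).
\end{equation}

\paragraph{Stability and total correlation.}
Take $k=0$. Lemma \ref{lem:null} with $\cB_3$ and Lemma \ref{lem:planted}(d) give $\av{\imath_0}\ge\kappa+\Gamma(v)-o(1)$. Comparing with \eqref{eq:cond}, we find that $\cT_\theta(0)\le0$ almost surely. Since $\Phi_0(0)=0$, in fact $\cT_\theta(0)=0$. By Lemma \ref{lem:Gamma}, as $p\downarrow0$,
\[
 \Phi_0(p)=\frac{\Gamma''(0)}2\Big(2\Gamma''(0)\,\E\big[\Var(\pi_z)^2\big]-1\Big)p^2+o(p^2).
\]
This gives \eqref{eq:AT}, which is trivial if $\Gamma''(0)=0$. Part 2 is proved. Substituting \eqref{eq:cond} into \eqref{eq:chain} now gives
\[
 \TC_N(k)/N=\cT_\theta(t)+o(1).
\]

\paragraph{The free energy.}
We have $N^{-1}\log Z_N=-N^{-1}\av{H_N}-\av{\imath_0}$. By \eqref{eq:rowsS}, the Gardner part of $-H_N(x)/N$ is $\alpha\E f_\omega[u]+o(1)$. For the SK part, put
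\[
 \delta=N^{-3/2}\sum_{i\ne j}x_ix_j\Big(W_{ij}-\frac\beta{\sqrt{2N}}\big(x_ix_j-\av{x_ix_j}\big)\Big).
\]
The factor in parentheses is minus the derivative in $W_{ij}$ of the joint log-density of $(x,W,A)$. Integration by parts and \eqref{eq:conc} give
\[
 \E\av{\delta^2}=N^{-3/2}\,\E\Big\langle\sum_{i\ne j}x_ix_j\frac{\partial\delta}{\partial W_{ij}}\Big\rangle\le\frac KN+\frac{\beta^2}2\E\av{(R_{1,2}^2-q_N^2)^2}\longrightarrow0.
\]
So the SK part of $-H_N(x)/N$ is $\frac12\beta^2(\rho^2-q^2)+o(1)$. Since $\sup_x|H_N(x)|/N$ is bounded in $L^2$, both estimates pass to the Gibbs average, and
\[
 \frac{\log Z_N}N=\frac{\beta^2}2(\rho^2-q^2)+\alpha\E f_\omega[u]-\kappa-\Gamma(v)+o(1).
\]
Gaussian integration by parts in $z$, and \eqref{eq:ell}, give
\begin{align*}
 \kappa&=rv+\frac{d\rho}2-\E\log\int e^{\sqrt rzx+dx^2/2}\mu(\ud x),\\
 \Gamma(v)&=\frac{\beta^2v^2}4+\alpha\E f_\omega[u]-\alpha\E\varphi(\omega)-\frac v2(r-\beta^2q).
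\end{align*}
Substituting yields $N^{-1}\log Z_N=\RS(\theta)+o(1)$.

Together with $\theta_N-\theta=o(1)$, this proves the convergence in distribution in part 1. Both $\TC_N(k)$ and $|\log Z_N|$ are at most $2\sup_x|H_N(x)|$, which gives convergence in $L^1$ when $\theta$ is deterministic. \qed

\section{Sherrington-Kirkpatrick models}\label{sec:SK}

Take $\alpha=0$. Then $r=\beta^2q$, $d=\beta^2v$ and $\Gamma(p)=\beta^2p^2/4$, so
\begin{equation}\label{eq:TSK}
 \cT_\theta(t)=\max_{0\le p\le v}\Big\{\frac{\beta^2}4p(2v-p)-(1-t)\,\sI(\beta^2p)\Big\}.
\end{equation}

\begin{corollary}[Total correlation, classical SK]\label{cor:SK}
Let $\mu(\pm1)\propto e^{\pm h}$, with $h>0$ and $\beta>0$. Let $q$ be the unique solution of $q=\E\tanh^2\zeta$, where $\zeta=\beta\sqrt qz+h$. Suppose that $\beta^2\E\cosh^{-4}\zeta\le1$. If $k/N\to t$, then $\TC_N(k)/N$ converges in $L^1$ to \eqref{eq:TSK}, with $v=1-q$ and
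\[
 \sI(s)=s-\E\log\frac{\cosh(\zeta+sx+\sqrt s\,\xi)}{\cosh\zeta},\qquad \Pb(x=\pm1\mid z)=\frac{e^{\pm\zeta}}{2\cosh\zeta}.
\]
In particular, $\TC_N(N)/N\to\beta^2(1-q)^2/4$.
\end{corollary}

\begin{proof}
Under the stated inequality, the Parisi measure is $\delta_q$, by Lopatto \cite[Theorem 1.1 and Remark 6.2]{Lop}. For $h\ne0$, the disorder-averaged law of $R_{1,2}$ converges to the Parisi measure, by Aronow and Lopatto \cite{ArL}. Hence $R_{1,2}\to q$ in probability. When the inequality is strict, this also follows from Kusuoka and Nakajima \cite[Theorem 1.1]{KN}. Thus \eqref{eq:conc} holds and $\theta_N\to(q,1)$. Apply Proposition \ref{prop:cavity} and Theorem \ref{thm:main}.
\end{proof}

\begin{corollary}[Total correlation, {$[-1,1]$}-SK]
Let $\mu(\ud x)\propto e^{hx}\ud x$ on $[-1,1]$. If $\beta$ is small enough and $k/N\to t$, then $\TC_N(k)/N$ converges in $L^1$ to \eqref{eq:TSK}, evaluated at the deterministic limit of $\theta_N$.
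\end{corollary}

\begin{proof}
For small $\beta$, both $R_{1,2}$ and $R_{1,1}$ converge in $L^2$ to constants \cite[Theorem 1.12.2]{Tal}. Apply Proposition \ref{prop:cavity} and Theorem \ref{thm:main}.
\end{proof}

\section{Ising Perceptron model}\label{sec:perc}

Take $\beta=0$ and let $\mu$ be uniform on $\{\pm1\}$. Then $\rho=1$, and the RS equations are $q=\E\tanh^2(\sqrt rz)$ and $r=\alpha\E\varphi'(\omega)^2$.

\begin{corollary}[Total correlation, Ising Perceptron]
There is $\alpha_0(D)>0$ such that, if $\alpha<\alpha_0(D)$ and $k/N\to t$, then $\TC_N(k)/N\to\cT_\theta(t)$ in $L^1$, where $\theta$ is the unique RS solution.
\end{corollary}

\begin{proof}
For $\alpha$ small in terms of $D$, the RS equations have a unique solution and $\E\av{(R_{1,2}-q)^2}\to0$ \cite[Section 2.4]{Tal}. Apply Proposition \ref{prop:cavity} and Theorem \ref{thm:main}.
\end{proof}

Local independence for this model is proved in \cite{WT} for small $\alpha$. Some restriction on $\alpha$ is necessary for every nonconstant potential.

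\begin{corollary}[Failure of local independence]\label{cor:fail}
If $u$ is not constant, there is $\alpha_1(u)$ such that, for all $\alpha>\alpha_1(u)$,
\[
 \liminf_{N\to\infty}\E\,\big\|G_N^{(2)}-G_{N,1}\otimes G_{N,2}\big\|_{\mathrm{TV}}>0 .
\]
\end{corollary}

\begin{proof}
Suppose that the lower limit is zero. Theorem \ref{thm:main}, applied along a subsequence, gives an RS solution that satisfies part 2. We show that this bounds $\alpha$.

Suppose first that $q\le1/2$. The inequality $\Phi_0(v)\le0$ gives $\alpha\E\,\KL(\ell_\omega\gamma\|\gamma)\le\log2$. The expectation is a continuous function of $q\in[0,1/2]$ that does not involve $\alpha$. It is positive, because $\ell_\omega\equiv1$ would make the bounded function $u$ affine, and hence constant. So $\alpha$ is bounded.

Suppose next that $q\ge1/2$. The function $\varphi$ is bounded. It is not constant, because Gaussian convolution is injective on bounded continuous functions. So $\E\varphi''(\omega)^2$ is a positive continuous function of $q\in[1/2,1]$. Since $r\le\alpha D^2$,
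\[
 \E\big[\Var(\pi_z)^2\big]=\E\cosh^{-4}(\sqrt rz)\ge c\,(1+\alpha D^2)^{-1/2}
\]
for a numerical constant $c>0$. Now \eqref{eq:AT} bounds $\alpha$.
\end{proof}

\appendix

\section{Supplementary proofs for Section \ref{sec:main}}\label{app:cavity}

The first lemma is a qualitative form of the projection theorem used in \cite[Appendix A]{WT}, with random constants.

\begin{lemma}\label{lem:proj}
For each $N$, let the following be measurable with respect to a $\sigma$-field $\mathcal F^-$: a probability measure $\av\cdot^-$, a vector-valued function $w(y)$, a real function $e(y)$, and numbers $0\le c\le c'$ and $\bar e$. Suppose that $|w|,|e|,c',|\bar e|\le K$, and that for replicas of $\av\cdot^-$,
\[
 w(y^1)\cdot w(y^2)=c+o(1),\qquad |w(y^1)|^2=c'+o(1),\qquad e(y^1)=\bar e+o(1).
\]
Let $g_1,g_2$ be standard Gaussian vectors, independent of each other and of $\mathcal F^-$. Then there are $z_1,z_2\sim\gamma$, independent of each other and of $\mathcal F^-$, such that for every continuous $\phi$ of at most exponential growth,
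\[
 \av{\phi(g_1\cdot w,\,g_2\cdot w,\,e)}^--\E_\xi\,\phi\big(\sqrt cz_1+\sqrt{c'-c}\,\xi_1,\ \sqrt cz_2+\sqrt{c'-c}\,\xi_2,\ \bar e\big)\longrightarrow0\quad\text{in }L^2.
\]
\end{lemma}

\begin{proof}
Let $z_j$ be the component of $g_j$ along $\av w^-$, or along a fixed direction if $\av w^-=0$. The hypotheses give $|\av w^-|^2=c+o(1)$ and $w(y^1)\cdot\av w^-=c+o(1)$.

Expand the square using replicas of $y$ and of $\xi$. Given $\mathcal F^-$ and the replicas of $y$, each of the three terms is a Gaussian integral of $\phi\otimes\phi$. In each term, the two Gaussian arguments with index $j$ have variances $c'+o(1)$ and covariance $c+o(1)$, and they are independent of those with the other index. The integral is uniformly continuous in these bounded parameters, so the three terms cancel in the limit.
\end{proof}

\begin{lemma}\label{lem:contig}
Suppose that $\av f=\av{fe^V}^-/\av{e^V}^-$, and that $\limsup_N\E\av{e^{c|V|}}^-<\infty$ for every $c$. Then a function of the disorder and of finitely many replicas is $o(1)$ under $\E\av\cdot$ if and only if it is $o(1)$ under $\E\av\cdot^-$.
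\end{lemma}

\begin{proof}
By the inequalities of Jensen and H\"older, the density $\prod_l(e^{V(x^l)}/\av{e^V}^-)$ and its reciprocal have bounded moments under $\E\av\cdot^-$. Apply Cauchy-Schwarz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cavity}]
By symmetry among sites,
\begin{align*}
 \E\av{(R_{1,2}-q_N)^2}&\le N^{-1}+\E\big|\av{x_1x_2}^2-\av{x_1}^2\av{x_2}^2\big|,\\
 \E\av{(R_{1,1}-\rho_N)^2}&\le N^{-1}+\E\big|\av{(x_1x_2)^2}-\av{(x_1)^2}\av{(x_2)^2}\big|.
\end{align*}
So \eqref{eq:LI} implies \eqref{eq:conc}. Assume \eqref{eq:conc} from now on.

We use the following averaging principle. If $V_1,\dots,V_L$ are exchangeable and bounded in $L^2$, $L\to\infty$, and $\E V_1V_2\to0$, then $L^{-1}\sum_{j\le k}V_j\to0$ in $L^2$ for any $k\le L$.

\emph{Removing two patterns.} Suppose that $\alpha>0$, and let $\av\cdot^-$ be the Gibbs measure without the bounded term $V=u(S_1)+u(S_2)$. By Lemma \ref{lem:contig}, \eqref{eq:conc} holds under $\av\cdot^-$. In particular, its order parameter satisfies $\theta^-=\theta_N+o(1)$.

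Apply Lemma \ref{lem:proj} with $w=x/\sqrt N$ and $(c,c')=\theta^-$ to the numerator and denominator of $\av\cdot$. For continuous $\phi_1,\phi_2$ of polynomial growth, we get
\[
 \av{\phi_1(S_1)\phi_2(S_2)}=f_{\omega_1}[\phi_1]\,f_{\omega_2}[\phi_2]+o(1),\qquad \omega_j=\sqrt{q^-}z_j,
\]
with the right side evaluated at $\theta^-$. All moments are bounded, and $z_1,z_2,\theta^-$ are independent. The averaging principle therefore applies to the summands in \eqref{eq:rowsS}, centered by $\E f_\omega^{\otimes n}[\phi]$ at $\theta_N$. This proves \eqref{eq:rowsS}.

\emph{Removing two spins.} Write $x=(x_1,x_2,y)$ and $S^0=S(0,0,y)$. Let $\av\cdot^-$ be the Gibbs measure of $H_N(0,0,y)$, and put $V=H_N(0,0,y)-H_N(x)$. Set
\[
 w(y)=\frac{(\beta y,\ u'(S^0))}{\sqrt N},\qquad e(y)=\frac1N\sum_au''(S_a^0),\qquad
 g_j=\Big(\Big(\frac{W_{ij}+W_{ji}}{\sqrt2}\Big)_{i\ge3},\ (A_{aj})_{a\le M}\Big).
\]
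With $\delta_a=(A_{a1}x_1+A_{a2}x_2)/\sqrt N$, Taylor's formula gives
\[
 \Big|V-\sum_{j\le2}x_j\,g_j\cdot w\Big|\le K\sum_a\delta_a^2+\frac{K|W_{12}+W_{21}|}{\sqrt N}.
\]
So Lemma \ref{lem:contig} applies, with reference measure $\mu^{\otimes2}\otimes\av\cdot^-$.

We expand one order further. We have $\E\sum_a|\delta_a|^3\le K/\sqrt N$. Given $S^0$, the sum $\sum_a\delta_a^2u''(S_a^0)$ has mean $(x_1^2+x_2^2)e$ and variance at most $K/N$. Hence, under the reference measure,
\[
 V=\sum_{j\le2}\Big(x_j\,g_j\cdot w+\frac{x_j^2e}2\Big)+o(1).
\]

As before, the order parameter $\theta^-$ of $\av\cdot^-$ is $\theta_N+o(1)$. By \eqref{eq:conc}, \eqref{eq:rowsS} and Lemma \ref{lem:contig}, the hypotheses of Lemma \ref{lem:proj} hold with
\[
 c=r,\qquad c'=\beta^2\rho+\alpha\E f_\omega[u'^2],\qquad \bar e=\alpha\E f_\omega[u''],
\]
all evaluated at $\theta^-$. Here we used $f_\omega[u']=\varphi'(\omega)$. Since $\varphi''(\omega)=f_\omega[u''+u'^2]-f_\omega[u']^2$, we have $c'-c+\bar e=d$. It follows that
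\[
 \av{e^V}^--\prod_{j\le2}e^{\sqrt rz_jx_j+dx_j^2/2}\longrightarrow0\quad\text{in }L^2(\Pb\otimes\mu^{\otimes2}).
\]

After normalizing, the densities of $G_N^{(2)}$ and $\pi_{z_1}\otimes\pi_{z_2}$ differ by $o(1)$ in $L^2(\mu^{\otimes2})$. This implies \eqref{eq:LI}. It also gives $\KL(G_{N,j}\|\mu)=\KL(\pi_{z_j}\|\mu)+o(1)$ for $j=1,2$. These entropies have bounded moments, by the exponential moment bound on $V$. The averaging principle now gives \eqref{eq:rowsX} and \eqref{eq:onesite}.
\end{proof}

\section{Supplementary proofs for Section \ref{sec:plant}}\label{app:rankone}

Fix an RS solution. We use two standard facts about a Gaussian channel $\sqrt s\,x+\xi$ with bounded input. The derivative in $s$ of the mutual information is half the minimum mean square error \cite{GSV}. The derivative of that error is minus the expected squared Hilbert-Schmidt norm of the posterior covariance.

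\begin{lemma}\label{lem:Gamma}
The function $\Gamma$ is convex and $C^2$ on $[0,v]$, with
\[
 \Gamma(0)=\Gamma'(0)=0,\qquad 2\Gamma''(0)=\beta^2+\alpha\E\varphi''(\omega)^2.
\]
The function $\sI$ is concave and $C^1$, with $0\le2\sI'\le v$, and
\[
 \sI(s)=\frac{vs}2-\frac{s^2}4\E\big[\Var(\pi_z)^2\big]+o(s^2)\qquad(s\downarrow0).
\]
\end{lemma}

\begin{proof}
The claims about $\sI$ follow from the two facts above. For $\Gamma$, fix $\omega$, and let $L_c(y)=\E_\xi\ell_\omega(y+\sqrt{1-c}\,\xi)$ for $c\in[0,1]$. The variable $\sqrt c\,\eta+\sqrt{1-c}\,\xi$ has density $y\mapsto L_c(\sqrt c\,y)$ with respect to $\gamma$. Its relative entropy is therefore $\Psi(c)=\E(L_c\log L_c)(B_c)$, where $B$ is a Brownian motion. It\^o's formula gives
\[
 \Psi'(c)=\tfrac12\E\big[L_c\,((\log L_c)')^2\big](B_c),\qquad \Psi''(c)=\tfrac12\E\big[L_c\,((\log L_c)'')^2\big](B_c).
\]
These are continuous and uniformly bounded, because $|\ell_\omega'|+|\ell_\omega''|\le K\ell_\omega$. Finally, $L_0(0)=1$, $L_0'(0)=\E\eta=0$ and $L_0''(0)=\E\eta^2-1=v\varphi''(\omega)$. Put $c=p/v$ and average over $\omega$.
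\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rankone}]
Write $x^*$ for the signal. By the law of large numbers, $\Lambda(x^*)/N\to\Gamma(v)$ in $L^1$. We must therefore show that $N^{-1}\log\int e^\Lambda\ud\Pi\to\cT_\theta(t)$ in $L^1$.

\emph{Step 1: interpolation.} For $\tau\in[0,1]$ and $s\ge0$, modify the model as follows, keeping $\pi_z$ and $\ell_\omega$ fixed. Replace $\beta$ by $\beta\sqrt\tau$ in $W^*$ and $\Lambda$. Let the number of rows of $A^*$ be Poisson with mean $\tau M$. Observe also $\sqrt s\,\bar x^*+\zeta$, where $\zeta$ is a standard Gaussian vector. This last change adds
\[
 \sqrt s\,\zeta\cdot\bar y+s\,\bar x^*\cdot\bar y-\frac s2|\bar y|^2
\]
to $\Lambda(y)$. In this proof, $K$ may also depend on an upper bound for $s$.

Let $F_N(\tau,s)=N^{-1}\log\int e^\Lambda\ud\Pi$ and $\bar F_N=\E F_N$. Write $\av\cdot_*$ for the posterior and $y^1,y^2$ for samples from it. Put $Q_{12}=\bar y^1\cdot\bar y^2/N$ and $Q_{1*}=\bar y^1\cdot\bar x^*/N$. By Bayes' rule, $x^*,y^1,y^2$ are exchangeable given the observations. In particular, $|\bar y^1|^2=vN+o(N)$.

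The Gaussian channel identities and differentiation of the Poisson weights give
\begin{equation}\label{eq:derivs}
 \partial_s\bar F_N=\frac12\E Q_{12},\qquad \partial_\tau\bar F_N=\frac{\beta^2}4\E Q_{12}^2+\frac MN\E[L\log L],\qquad L=\av{\ell_\omega(g\cdot U(y))}_*,
\end{equation}
where $\omega$ and the standard Gaussian vector $g$ are fresh. To see the last term, note that a new row has density $\ell_\omega(g\cdot U(x^*))$, whose posterior average is $L$.

We have $0\le\E Q_{12}\le v$ and $0\le\E[L\log L]\le K$. So the $\bar F_N$ are uniformly Lipschitz. They are convex in $s$, and
\[
 \bar F_N(0,s)\longrightarrow\psi(s):=\frac{vs}2-(1-t)\,\sI(s).
\]
Also, $\bar F_N(1,0)$ changes by at most $K/\sqrt N$ if we use exactly $M$ rows.

\emph{Step 2: concentration.} We claim that $\E|F_N-\bar F_N|\to0$ for each $(\tau,s)$, whether the number of rows is Poisson or equal to $M$.

Condition on $\mathcal S=(z_i,x_i^*)_{i\le N}$. The gradient of $NF_N$ in $(W^0,\zeta)$ has squared norm at most $KN$. Adding a row $g^*$ changes $NF_N$ by $\log\av{\ell_\omega(g^*\cdot U(y))}_*$. This has second moment at most $K$, since $|\log\ell_\omega(y)|\le K(1+|y|)$ and the one-dimensional marginals of $g^*$ are uniformly subgaussian. The Gaussian Poincar\'e inequality and the Efron-Stein inequality, or its Poisson version, give $\Var(F_N\mid\mathcal S)\le K/N$.

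Take an independent copy $\tilde{\mathcal S}$, and match it to $\mathcal S$ by Lemma \ref{lem:match}, separately on $\{i\le k\}$ and on $\{i>k\}$. The vectors $(z_i)$, $x^*$ and $m$ of the two copies then differ by $o(\sqrt N)$. Define $\tilde F_N$ from $\tilde{\mathcal S}$, with all other random inputs unchanged. The planted matrices of the two copies differ by $o(\sqrt N)$ in operator norm.

Write both partition functions as integrals against $\mu^{\otimes(N-k)}$. The functions $\log\ell_\omega$ and $z\mapsto\log(\ud\pi_z/\ud\mu)$ are $K$-Lipschitz. Hence the logarithms of the two integrands differ by $o(N)$, uniformly on $\{|\bar y|^2\ge vN/2\}$. This set has posterior mass $1-o(1)$, so $\tilde F_N\ge F_N-o(1)$. Exchanging the two copies gives $\tilde F_N=F_N+o(1)$.

The conditional means $\E[F_N\mid\mathcal S]$ and $\E[\tilde F_N\mid\tilde{\mathcal S}]$ are unaffected by the reordering, so they are independent and identically distributed. They differ by $o(1)$ and are bounded in $L^2$. This proves the claim.

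\emph{Step 3: the limit equation.} Let $\bar F$ be any locally uniform subsequential limit of $\bar F_N$. Put $\sigma=\sqrt s$ and
\[
 B=\frac{\partial_\sigma\Lambda(y^1)}N=\frac{\zeta\cdot\bar y^1}N+2\sigma Q_{1*}-\frac{\sigma|\bar y^1|^2}N .
\]
Then $\partial_\sigma F_N=\av B_*$, and $\partial_\sigma^2F_N$ is within $K$ of $N\av{(B-\av B_*)^2}_*$. Thus $F_N+K\sigma^2$ is convex in $\sigma$. By Step 2, $\av B_*\to\partial_\sigma\bar F$ in $L^1$ wherever this derivative exists. Moreover, the integral of $\E\av{(B-\av B_*)^2}_*$ over a bounded set of $(\tau,\sigma)$ is at most $K/N$. Along a further subsequence, we therefore have $\E|B-\E B|\to0$ for almost every $(\tau,\sigma)$.

Integration by parts in $\zeta$, together with exchangeability, gives
\[
 \Cov(B,Q_{1*})=\sigma\big(2\Var Q_{1*}-\Cov(Q_{1*},Q_{12})\big)\ge\sigma\Var Q_{12}.
\]
So, for almost every $(\tau,s)$, the overlap $Q_{12}$ converges in probability to $P:=2\partial_s\bar F\in[0,v]$.

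At such a point, apply Lemma \ref{lem:proj} with $w=U(y)$, $c=P/v$ and $c'=1$. It shows that $L-L_c(\sqrt c\,z_1)\to0$ in $L^2$. Passing to the limit in \eqref{eq:derivs}, we obtain
\begin{equation}\label{eq:HJ}
 \partial_\tau\bar F=\Gamma(P)\quad\text{almost everywhere},\qquad \bar F(0,\cdot)=\psi.
\end{equation}

\emph{Step 4: solving the equation.} Note that $\Phi_t(p)=\psi(2\Gamma'(p))+\Gamma(p)-p\Gamma'(p)$. Fix $p\in[0,v]$. For almost every $s_1>0$, along the line $s=s_1+2\Gamma'(p)(1-\tau)$, convexity of $\Gamma$ gives
\[
 \frac{\ud}{\ud\tau}\bar F=\Gamma(P)-P\,\Gamma'(p)\ge\Gamma(p)-p\,\Gamma'(p)\quad\text{for almost every }\tau.
\]
Integrating and letting $s_1\downarrow0$ yields $\bar F(1,0)\ge\Phi_t(p)$.

For the upper bound, let $P_\epsilon(\tau,s)=2(\bar F(\tau,s+\epsilon)-\bar F(\tau,s))/\epsilon$. This function is Lipschitz, nondecreasing in $s$, and takes values in $[0,v]$. Solve
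\[
 \dot s=-2\Gamma'(P_\epsilon(\tau,s)),\qquad s(1)=s_1\in[0,\delta],
\]
backward in time. By monotonicity, the map $s_1\mapsto s(\tau)$ does not decrease distances. The image of Lebesgue measure under $(\tau,s_1)\mapsto(\tau,s(\tau))$ is therefore dominated by Lebesgue measure. In particular, the chain rule and \eqref{eq:HJ} hold almost everywhere along almost every trajectory.

For such a trajectory, put $p=2\psi'(s(0))\in[0,v]$. Then
\[
 \frac{\ud}{\ud\tau}\bar F=\Gamma(P)-P\,\Gamma'(P_\epsilon)\le\Gamma(p)-p\,\Gamma'(P_\epsilon)+K|P-P_\epsilon|.
\]
Integrating gives
\[
 \bar F(1,s_1)\le\psi(s(0))-\frac{p\,s(0)}2+\Gamma(p)+\frac{v\delta}2+K\int_0^1|P-P_\epsilon|(\tau,s(\tau))\,\ud\tau .
\]
The point $s(0)$ minimizes the convex function $\psi(s)-ps/2$. Comparing with $s=2\Gamma'(p)$, we see that the first three terms add up to at most $\Phi_t(p)\le\cT_\theta(t)$.

Average over $s_1\in[0,\delta]$. The last term becomes at most $K/\delta$ times the integral of $|P-P_\epsilon|$ over a fixed bounded set, which tends to zero with $\epsilon$. Letting $\epsilon\downarrow0$ and then $\delta\downarrow0$ gives $\bar F(1,0)\le\cT_\theta(t)$.

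Every subsequential limit thus satisfies $\bar F(1,0)=\cT_\theta(t)$. Together with Step 2, this proves the proposition.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} D.~Achlioptas and A.~Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{Proc. FOCS}, 2008.

\bibitem{ASS} M.~Aizenman, R.~Sims and S.~L. Starr. Extended variational principle for the Sherrington-Kirkpatrick spin-glass model. \emph{Phys. Rev. B} 68, 2003.

\bibitem{AIP} V.~Alba, S.~Inglis and L.~Pollet. The classical mutual information in mean-field spin glass models. arXiv:1507.01274.

\bibitem{AL} M.~Arnese and D.~Lacker. Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

\bibitem{ArL} P.~M. Aronow and P.~Lopatto. Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.

\bibitem{BKMMZ} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 2019.

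\bibitem{BM} J.~Barbier and N.~Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 2019.

\bibitem{Bol} E.~Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In \emph{Statistical Mechanics of Classical and Disordered Systems}, Springer, 2019.

\bibitem{CPS} W.-K. Chen, D.~Panchenko and E.~Subag. The generalized TAP free energy. \emph{Comm. Pure Appl. Math.} 76, 2023.

\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. In \emph{Proc. STOC}, 2019.

\bibitem{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geom. Funct. Anal.} 28, 2018.

\bibitem{Gro} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.} 97, 1975.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

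\bibitem{Hua} B.~Huang. Capacity threshold for the Ising perceptron. In \emph{Proc. FOCS}, 2024.

\bibitem{KZ} F.~Krzakala and L.~Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102, 2009.

\bibitem{KN} S.~Kusuoka and S.~Nakajima. A quantitative replica-symmetric bound for Sherrington-Kirkpatrick model in the entire de Almeida-Thouless region. arXiv:2608.23413.

\bibitem{LM} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem{Lop} P.~Lopatto. Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model. arXiv:2604.11921.

\bibitem{MRS} E.~Mordecki, A.~A. Rahman and M.~S\'aenz. A contiguity approach to replica symmetric marginals. arXiv:2608.12309.

\bibitem{Mou} J.-C. Mourrat. Hamilton-Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4, 2021.

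\bibitem{OAI} OpenAI. The free energy of the Ising random perceptron. Preprint, github.com/openai/math, 2026.

\bibitem{SS} M.~S\'aenz and P.~Sur. Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

\bibitem{Sub} E.~Subag. Free energy landscapes in spherical spin glasses. \emph{Duke Math. J.} 173, 2024.

\bibitem{T2} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.

\bibitem{Tal} M.~Talagrand. \emph{Mean Field Models for Spin Glasses. Volume I: Basic Examples}. Springer, 2011.

\bibitem{Ton} F.~L. Toninelli. About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model. \emph{Europhys. Lett.} 60, 2002.

\bibitem{WT} T.~L.~H. Wee and S.~Tatikonda. Local independence in mean-field spin glasses. arXiv:2212.14851.

\end{thebibliography}

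\end{document}
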